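# Multi-Hop Link Scheduling under One-Hop Interference: Optimal Throughput and Nearly Tight Square-Root Bounds on the Evacuation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centralized link scheduling in wireless networks with one-hop interference, unit link capacities and unlimited buffers. Packets follow fixed routes of at most $D$ hops. Let $C$ be the lower bound on the evacuation time given by the workloads of nodes and odd node sets. For single-hop traffic, $C+1$ slots always suffice. We show that multi-hop traffic behaves differently. We give a throughput-optimal, randomized polynomial-time online algorithm that evacuates any network in $C+O(\kappa\sqrt{CD}+D)$ slots, where $\kappa=\min\{\sqrt D,\log^{3/2}(2+C/D)\}$. The bound does not depend on the network size or the number of flows. The square-root term is necessary: in bipartite graphs with $D\ge5$, the worst-case gap between the minimum evacuation time and $C$ is $\Theta(\sqrt{CD}+D)$. For every sufficiently large fixed $D$, the square root of the optimum is also the order of the smallest additive error achievable in polynomial time, unless P = NP.

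## 1 Introduction

A wireless link scheduler is judged in two regimes. While packets keep arriving, it should sustain as large a load as possible. When there are no further arrivals, it should empty the network quickly. The corresponding metrics are the *throughput* and the *evacuation time*.

Sang, Gupta and Ji [1] asked for one online algorithm with guarantees for both metrics. Building on node-weighted switch scheduling [2], they designed the NSB algorithm, which has throughput efficiency at least $2/3$ and evacuation time at most $3/2$ times the optimum. Their guiding principle is that the workloads of nodes and odd sets determine the evacuation time, at least asymptotically [3]. They consider single-hop traffic and leave multi-hop traffic as an open direction.

For single-hop traffic, that principle is now known in its sharpest form. The proof of the Goldberg–Seymour conjecture [4], [5] shows that the workload bound $C$ can be met within one slot, in polynomial time. Serving packets in batches then gives optimal throughput as well [6].

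Much less is known for multi-hop traffic. In wireline networks, Leighton, Maggs and Rao [7] proved a bound of $O(C+D)$, where $C$ is the largest link load. Their bound transfers to our model at the cost of another constant factor. Scheideler [8] obtained $(1+o(1))C$ for wireline networks with $C\gg D$, but odd sets play no role there. Fluid methods for job shops and packet routing [9], [10] also have leading constant one, with error terms that grow with the network or the number of routes.

The goal of this paper is to determine *how closely node and odd-set workloads govern the evacuation time of multi-hop traffic, uniformly over all networks*. Our contributions are as follows.

First, we propose the Multi-Scale Balancing (MSB) algorithm. It is throughput-optimal in every graph, and its evacuation time is $C+O(\kappa\sqrt{CD}+D)$. Its approximation ratio is therefore always bounded, and tends to one whenever $D/C\to0$. For bipartite graphs, and for sparse graphs such as planar ones, we also show that schedules exist without the factor $\kappa$.

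Second, we construct bipartite networks in which every schedule needs $C+\Omega(\sqrt{CD})$ slots, for each $D\ge5$. Thus no bound of the form $C+f(D)$ extends the Goldberg–Seymour theorem, even in graphs without odd cycles.

Third, we show that a better lower bound would not lead to a better efficient algorithm. For routes of a sufficiently large constant length, it is NP-hard to come within $c\sqrt{T^*}$ of the optimum $T^*$, even when $T^*$ is large. Here $c>0$ is a constant.

The bounds match up to constants for bipartite graphs with $D\ge5$, and for general graphs with any fixed $D\ge5$. For general graphs with growing $D$, they differ by at most the factor $\kappa$. Table 1 gives a summary.

| Result | Traffic | Graphs | Throughput efficiency | Evacuation time |
|---|---|---|---|---|
| NSB [1] | single-hop | all | $\ge2/3$ | $\le\frac32T^*$ |
| [5] with batching [6] | single-hop | all | $1$ | $\le C+1$ |
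| [7], adapted | multi-hop | all | – | $O(C+D)$ |
| **MSB** | multi-hop | all | $1$ | $C+O(\kappa\sqrt{CD}+D)$ |
| **Worst-case optimum** | multi-hop, $D\ge5$ | bipartite | – | $C+\Theta(\sqrt{CD}+D)$ |

*Table 1: Guarantees under one-hop interference.*

Section 2 describes the model. Section 3 presents MSB and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. The longer proofs are collected in Section 6.

## 2 System Model

The network is a simple undirected graph $G=(V,E)$ with $n$ nodes. Let $L(v)$ be the set of links touching node $v$, and let $E[U]$ be the set of links with both ends in $U$. Time is slotted. In each slot a matching is activated, and each active link carries one packet.

There are $F$ flows. Each has a fixed route, which is a simple path. Packets start at the sources of their flows, and buffers are unlimited. An initial packet partway along its route can be treated as belonging to a separate flow.

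For $x\in\mathbb R_+^E$ and $S\subseteq E$, write $x(S)=\sum_{l\in S}x_l$. Define

$$
\Gamma(x)=\max\left\{\max_{v\in V}x(L(v)),\ \max_{|U|\ge3\text{ odd}}\frac{2x(E[U])}{|U|-1}\right\}.
$$

This function is monotone, convex and positively homogeneous. In bipartite graphs it equals the largest node workload. By Edmonds' theorem [11], $\Gamma(x)\le1$ holds exactly when $x$ is a convex combination of matchings.

In the setting without arrivals, let $x_l$ count the packets whose routes contain $l$. We call $C=\Gamma(x)$ the *load*, and we let $D$ be the largest number of hops of a packet. The minimum evacuation time $T^*$ satisfies $T^*\ge\max\{C,D\}$. We use the Goldberg–Seymour theorem in the following form.

**Lemma 1** (from Theorem 1.1 of [5]). *Every integer vector $x\ge0$ is a sum of at most $\Gamma(x)+1$ matchings. They can be found in time polynomial in $n$ and $x(E)$.*

In the setting with arrivals, the cumulative arrivals of flow $f$ satisfy $A_f(t)/t\to\lambda_f$ with probability one. The network is *rate stable* if, with probability one, each flow $f$ is delivered at long-run rate $\lambda_f$. Let $x(\lambda)$ be the vector of link rates induced by $\lambda$. Rate stability requires $\Gamma(x(\lambda))\le1$. An algorithm is *throughput-optimal* if the network is rate stable whenever $\Gamma(x(\lambda))<1$.

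Logarithms are to base two. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 3 Multi-Scale Balancing Algorithm

### 3.1 Algorithm

A *hop* $h$ consists of a packet and a link $l(h)$ of its route. The hops of each packet are numbered $j=0,1,\dots$ along the route. MSB distributes the hops among numbered *frames* and serves the frames in order. As in Rothvoss's treatment [12] of [7], it starts from a random timetable and removes the randomness one scale at a time.

A *placement* $y$ assigns an integer $y_h$ to each hop. A *kernel of width $R$* is a probability distribution $\varphi$ on $\{0,\dots,R\}$. Let $\beta_W$ be the uniform kernel on $\{0,\dots,W-1\}$. Define

$$
x_t(y,\varphi)=\sum_h\varphi(t-y_h)\,\mathbf 1_{l(h)} .
$$

This is the expected vector of link loads in frame $t$ when hop $h$ goes to frame $y_h$ plus a delay drawn from $\varphi$. We call $y$ *$(\varphi,B)$-balanced* if $\Gamma(x_t(y,\varphi))\le B$ for all $t\in\mathbb Z$. Every placement is $(\beta_K,C/K)$-balanced, because $x_t(y,\beta_K)\le x/K$.

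An *$(\ell,R)$-shift* cuts each route into segments of $\ell$ consecutive hops, the last possibly shorter. For each packet and segment, it adds one common integer from $[0,R]$ to the values $y_h$ of that segment.

**Lemma 2.** *Fix a list of pairs $(\ell_i,R_i)$, and place hop $j$ of every packet at*

$$
j+\sum_iR_i\lfloor j/\ell_i\rfloor . \tag{1}
$$

*Suppose that one $(\ell_i,R_i)$-shift for each $i$ leads to a $(\beta_1,B)$-balanced placement. Then the packets can be evacuated in at most*

$$
(B+1)\Big(D+\sum_iR_i\lceil D/\ell_i\rceil\Big) \tag{2}
$$

*slots.*

*Proof.* Compare hops $j$ and $j+1$ of a packet. If they share a segment of shift $i$, that index contributes equally to both. Otherwise the $i$th term of (1) rises by $R_i$, while the added integer falls by at most $R_i$. The final placement therefore increases strictly along each route. The second factor of (2) bounds the number of frames. By Lemma 1, each frame takes at most $B+1$ slots. ∎

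**Algorithm 1: Multi-Scale Balancing (MSB).** Repeat the following steps.

1. Take all packets now present as a batch. If there are none, wait one slot. Later arrivals wait for the next batch.
2. Compute $C$ and $D$ for the batch.
3. If $C\ge D(FD)^4$, serve the batch as in Proposition 3 below.
4. Otherwise, start from (1), apply the shifts specified in the proof of Theorem 1, and serve the frames using Lemma 1.

### 3.2 Evacuation Time Performance

**Theorem 1.** *In every graph, MSB has evacuation time at most*

$$
C+O(\kappa\sqrt{CD}+D),\qquad \kappa=\min\{\sqrt D,\ \log^{3/2}(2+C/D)\}.
$$

*This holds for every outcome of its random choices. Its expected computation per slot is polynomial in $n$, $F$ and the logarithm of the backlog.*

The proof uses three propositions, proved in Sections 6.1–6.3. The first handles coarse time scales.

**Proposition 1.** *There is a constant $W_0$ with the following property. If $B\ge1$, $W\ge W_0B^8$, and $y$ is $(\beta_{2W},B)$-balanced, then some $(W^2,W)$-shift makes $y$ $(\beta_W,B+W^{-1/8})$-balanced. The shift can be found in expected polynomial time.*

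The second handles fine time scales, where independent random choices are too inaccurate.

**Proposition 2.** *For all integers $s,q\ge1$ there is a kernel $\varphi_{s,q}$ of width $4qs$ with the following property. Let $y$ be $(\varphi,B)$-balanced, where $\varphi$ has width $R$. Then one can find in polynomial time:*

*(a) for any $\ell\ge1$, an $(\ell,R)$-shift that makes $y$ $(\beta_1,B+36\ell)$-balanced;*

*(b) an $(s,R)$-shift that makes $y$ $\big(\varphi_{s,q},(B+36)/(1-2^{-q})\big)$-balanced.*

The third keeps the computation small when the backlog is very large.

**Proposition 3.** *A schedule of length at most $C+D(FD)^2$ can be generated with per-slot computation polynomial in $n$, $F$ and the logarithm of the backlog.*

*Proof of Theorem 1.* If $C\ge D(FD)^4$, Proposition 3 gives length at most $C+\sqrt{CD}$. Otherwise there are at most $FC$ packets, a number polynomial in $n$ and $F$. All the steps below then take expected polynomial time. Put $\psi=\log(2+C/D)$, and note that $\psi^3D=O(\sqrt{CD}+D)$.

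*Case 1: $D\le\psi^3$.* Let $K=\lceil\sqrt C\rceil$, and apply Proposition 2(a) to $\beta_K$ with $\ell=D$. By Lemma 2, the length is at most

$$
(C/K+36D+1)(K+D)=C+O(D\sqrt C+D^2). \tag{3}
$$

Since $D^2\le\psi^3D$, this is the required bound.

*Case 2: $D>\psi^3$.* Let $B_0=\max\{1,\sqrt{C/(D\psi)}\}$. Choose a power of two $K\ge1$ such that $B=C/K$ lies in $[B_0,2B_0)$. We may assume that $W_0$ is large enough that $\sum_{i\ge0}(2^iW_0)^{-1/8}\le1$. Let $W_1$ be the least power of two that is at least $W_0(B+1)^8$, and put $W_*=\min\{K,W_1\}$.

First apply Proposition 1 for $W=K/2,K/4,\dots,W_*$. There are no such steps if $W_*=K$. The resulting placement is $(\beta_{W_*},B+1)$-balanced.

Next let $2^I=\min\{W_*,2^{\lceil\log D\rceil}\}$ and $q=\lceil\log(B+37I+38)\rceil$. Both $I$ and $q$ are $O(\psi)$. Apply Proposition 2(b) for $s=2^I,2^{I-1},\dots,1$. By the choice of $q$, each application raises the balance bound by at most $37$. Finish with Proposition 2(a) for $\ell=1$. The placement is now $(\beta_1,B+O(\psi))$-balanced.

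We bound the sum in (2) in three parts.

- The coarse shifts contribute at most $\sum_W(W+D/W)\le K-W_*+2D$.
- The first fine shift has $R<W_*$, and its segment length is $W_*$ or at least $D$. It contributes at most $W_*+D$.
- The shift applied to $\varphi_{s,q}$ has $R=4qs$ and $\ell\ge s/2$. Since $s\le2D$, it contributes $O(qD)$. There are $I+1$ such shifts.

The length is therefore at most

$$
\big(B+O(\psi)\big)\big(K+O(\psi^2D)\big)=C+O(\psi K+\psi^2DB+\psi^3D).
$$

The inequalities $K\le\sqrt{CD\psi}$ and $DB\le2D+2\sqrt{CD/\psi}$ complete the proof. ∎

*Remark:* The construction behind (3) is deterministic and valid for all $C$ and $D$. For every fixed $D$, it gives a schedule of length $T^*+O_D(\sqrt{T^*})$.

Proposition 2 rests on a rounding lemma that controls all odd sets at once. Its proof combines the Beck–Fiala argument [13] with the laminar structure used in iterative rounding [14]. The shadow vectors below are similar in spirit to the ghost values of [15].

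**Lemma 3.** *Consider finitely many items, each with finitely many options, and a finite set of checkpoints $k$. Each option $o$ has rational vectors $w_o^k\in\mathbb R_+^E$ with $\sum_kw_o^k(E)\le\omega$. Let $z$ give a rational probability distribution on the options of each item, and put $x^k(z)=\sum_oz_ow_o^k$.*

*If $\Gamma(x^k(z))\le B$ for all $k$, then one can choose one option per item, in polynomial time, so that the resulting integral $z'$ satisfies $\Gamma(x^k(z'))\le B+36\omega$ for all $k$.*

*Proof.* We use a standard fact. At any point of the matching polytope, the tight inequalities are spanned by the tight nonnegativity inequalities, the tight degree inequalities, and the tight inequalities of one laminar family of odd sets. Indeed, by the Cunningham–Marsh theorem [11, Chapter 25], each integer vector of the normal cone is generated by such a system. There are finitely many such systems, so one of them spans the cone.

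Call an option *floating* if $0<z_o<1$. Call node $v$ *heavy at $k$* if

$$
\sum_{o\text{ floating}}w_o^k(L(v))>12\omega,
$$

and let $H_k$ be the set of these nodes. Variables that reach $0$ or $1$ will never change again, so the sets $H_k$ only shrink.

We also maintain *shadow vectors* $\hat x^k$, initially equal to $x^k(z)$. The coordinate $\hat x_l^k$ follows $x_l^k(z)$ while both ends of $l$ are heavy at $k$. It is frozen as soon as one end is not heavy.

In each round, fix the current sets $H_k$. Consider the polytope in the floating variables defined by the following conditions:

1. The variables of each item form a probability distribution.
2. The workload $x^k(z)(L(v))$ keeps its current value for every $k$ and $v\in H_k$.
3. $\Gamma(\hat x^k)\le B$ for every $k$.

The current point is feasible. Move to a vertex of this polytope.

We claim that some variable stops floating. Suppose instead that all $N>0$ variables still float. Condition 1 supplies at most $N/2$ equations, and condition 2 supplies $\sum_k|H_k|$.

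In condition 3, a tight nonnegativity inequality involves no floating variable. A degree inequality involves floating variables only if its node lies in $H_k$. The linear part of the inequality for an odd set $U$ depends only on $U\cap H_k$. The traces of a laminar family on $H_k$ include at most $|H_k|$ distinct sets of size at least two. Hence the tight constraints have rank at most $N/2+3\sum_k|H_k|$.

The floating options put total weight at most $2\omega N$ on the pairs $(v,k)$. Thus $\sum_k|H_k|<N/6$, and the rank is less than $N$. This is impossible at a vertex, which proves the claim.

The process therefore reaches an integral $z'$. Each round takes polynomial time by separation over the matching polytope [11]. The coefficients always come from the original vectors $w_o^k$, so each round adds only polynomially many bits.

It remains to bound the error. The workload of $v$ at $k$ is unchanged while $v$ is heavy, and afterwards rises by at most $12\omega$. Charge each link to an end that first ceases to be heavy. After that moment, $x_l^k-\hat x_l^k$ is at most the weight on $l$ of the options then floating. Each node is charged at most $12\omega$ in total. For odd $|U|\ge3$, we obtain

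$$
x^k(z')(E[U])\le B\frac{|U|-1}2+12\omega|U|\le(B+36\omega)\frac{|U|-1}2 .\qquad∎
$$

### 3.3 Throughput Performance

**Theorem 2.** *MSB is throughput-optimal in every graph, for every finite set of flows with fixed routes.*

*Proof.* We follow the batching principle of [6]. Let $\rho=\Gamma(x(\lambda))<1$, and fix a sample path on which all arrival rates exist. Choose $\eta>0$ with $(1+\eta)\rho<1$. By Theorem 1, a batch of load $C$ lasts at most $(1+\eta)C+O_{\eta,n}(1)$ slots.

Let $t_k$ be the starting time of batch $k$. Its packets arrived between $t_{k-1}$ and $t_k$, so its load is at most $\rho(t_k-t_{k-1})+o(t_k)$. The numbers $r_k=(t_{k+1}-t_k)/t_k$ therefore satisfy

$$
r_k\le(1+\eta)\rho\,r_{k-1}+o(1).
$$

Hence $r_k\to0$. At any time $t\in[t_{k+1},t_{k+2})$, all packets that arrived before $t_k=(1-o(1))t$ have been delivered. This gives rate stability. ∎

### 3.4 Sharper Bounds in Bipartite and Sparse Graphs

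The factor $\kappa$ comes from handling odd sets. It disappears when node and link workloads suffice to control them.

**Theorem 3.** *If $G$ is bipartite, then $T^*\le C+O(\sqrt{CD}+D)$. If $|E[U]|\le\alpha|U|$ for all $U\subseteq V$, then $T^*\le C+O_\alpha(\sqrt{CD}+D)$.*

*Proof.* We use the recently proved Komlós conjecture [16, Theorem 1.1]; see also [17]. It states that vectors of Euclidean norm at most one can be signed so that every coordinate of their sum has absolute value less than $3\sqrt{2\pi}$. No other theorem of this paper depends on it.

Let $W=2^i$, and cut the routes into segments of $3^i$ hops. Form a matrix with one column for each segment of each packet. There is a row for each pair consisting of a node or link and a dyadic interval of length at most $W$. An entry counts the hops $h$ of the segment that use that node or link and have $y_h$ in that interval.

Routes are simple, so the entries are at most two. Each hop is counted in $3(i+1)$ rows. A column thus has squared norm at most $6(i+1)3^i$. We can therefore sign the segments so that every row sum is $O(\sqrt{(i+1)3^i})$ in absolute value.

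Shift the negative segments by $W$, obtaining $y'$. At a given node or link, $x_t(y',\beta_W)-x_t(y,\beta_{2W})$ equals $1/(2W)$ times the difference of two signed counts. They count the hops with $y_h\in(t-W,t]$ and with $y_h\in(t-2W,t-W]$. Each interval splits into at most $2(i+1)$ dyadic intervals. Every node and link workload thus changes by at most

$$
u_i=O\big((i+1)^{3/2}(\sqrt3/2)^i\big).
$$

Consequently $\Gamma$ rises by at most $u_i$ in a bipartite graph, and by at most $(1+3\alpha)u_i$ in the sparse case.

Choose a power of two $K$ within a factor of two of $\sqrt{CD}$, and apply this step for $W=K/2,\dots,1$. The series $\sum_iu_i$ converges. The number of frames is at most $D+\sum_{i<\log K}(2^i+(2/3)^iD)\le K+4D$. Lemma 2 gives length $(C/K+O(1))(K+4D)$, with $O_\alpha(1)$ in the sparse case. ∎

## 4 Lower Bounds

### 4.1 Stream Networks

Both lower bounds use the same kind of network. A *stream network* has a source hub and a sink hub, joined by $M\ge4$ internally disjoint paths called *streams*. Each stream carries $N$ packets from the source hub to the sink hub.

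Some internal nodes on different streams are joined in disjoint pairs by links called *rungs*. Each rung carries $(M-2)N$ single-hop packets. The ends of rungs are called *stations*. Every hub and station has workload $MN$. Our networks will be bipartite, so $C=MN$.

For even $M$, fix a cubic bipartite multigraph $X_M$ on $M$ vertices in which at least $|S|/12$ edges leave every set $S$ with $|S|\le M/2$. Bipartite Ramanujan multigraphs have this property, since $(3-2\sqrt2)/2>1/12$. They exist for all even $M$ and can be built in polynomial time [18], [19]. Fix a proper 3-edge-coloring of $X_M$.

We identify the streams with the vertices of $X_M$. We require every edge of $X_M$ to have its own rung between the two corresponding streams. Other rungs are allowed. The use of expanders to enforce approximate equalities goes back to [20].

Consider a schedule of length $C+\sigma$. A rung is *unpaired* in a slot if exactly one of its ends sends or receives a stream packet. Let $Q_f(t)$ count the packets at internal nodes of stream $f$ after slot $t$. Divide the first $C$ slots into $P$ equal windows. For a window $w=(t,t']$, let $d_f(w)$ count the packets of $f$ delivered in $w$, and put $p_f(w)=Q_f(t)+Q_f(t')$.

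**Lemma 4.** *Each rung is unpaired in at most $2\sigma$ slots, and $\sum_fQ_f(t)\le\sigma$ for all $t$. Moreover,*

$$
\sum_w\sum_f\Big(\big|d_f(w)-N/P\big|+p_f(w)\Big)\le147\,\sigma(P+M). \tag{4}
$$

The proof is in Section 6.4.

*Remark:* Lemma 4 says that a short schedule must move most streams at a steady pace while keeping few packets in transit. The constructions below make these two requirements conflict.

### 4.2 Necessity of the Square-Root Term

**Theorem 4.** *There is a constant $c>0$ with the following property. For all $D\ge5$ and $C\ge2$, some bipartite instance with routes of at most $D$ hops and load $C'\le C$ satisfies*

$$
T^*\ge C'+c(\sqrt{CD}+D).
$$

*Proof.* Let $r$ be the largest odd integer with $3r+2\le D$. Then $D/10\le r\le D/3$. If $C<16r$, a single packet on a path of $D$ hops suffices, since $C'=2$ and $T^*=D$.

Otherwise let $M$ be the largest multiple of four with $M^2r\le C$. Put $N=Mr$, so that $C'=M^2r\ge C/4$. It suffices to prove that $\sigma=\Omega(Mr)$ for every schedule of length $C'+\sigma$.

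*Construction.* Each stream has three consecutive groups of $r$ stations and one further internal node. The further node comes first for streams on one side of $X_M$, and last for those on the other side. For each edge $fg$ of color $i$, join the $k$th station in group $i$ of $f$ to the $(r+1-k)$th station in group $i$ of $g$, for $1\le k\le r$. These rungs form a *ladder*, which $f$ and $g$ traverse in opposite directions.

All streams have $3r+2$ hops. The positions of the two ends of a rung sum to $2(i-1)r+r+2$, which is odd. Hence the graph is bipartite.

*Counting good windows.* Take $P=4M$, so that $N/P=r/4$. Call $(f,w)$ *bad* if $|d_f(w)-r/4|+p_f(w)>r/8$. By (4), there are at most $5880M\sigma/r$ bad pairs. If there are at least $M^2$, then $\sigma\ge Mr/5880$, and we are done.

Otherwise, consider the $6M^2$ pairs consisting of a ladder and a window. In at least $3M^2$ of them, neither stream is bad. Fix such a pair, with streams $f,g$ and window $w$. At least $d_f(w)-p_f(w)\ge r/8$ packets of $f$ travel their entire route within $w$. At most $d_g(w)+p_g(w)\le3r/8$ packets of $g$ move during $w$.

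*Counting unpaired rungs.* Take one of these packets of $f$. It enters the ladder stations $u_1,\dots,u_r$ in slots $e_1<\dots<e_r$. Let $v_k$ be the partner of $u_k$. The rung $u_kv_k$ is unpaired in slot $e_k$ unless $v_k$ handles a packet of $g$ in that slot.

A given packet of $g$ can do this for at most one $k$. Indeed, for $k<k'$, every slot in which $v_{k'}$ handles it is no later than every slot in which $v_k$ does. Our packet of $f$ therefore accounts for at least $5r/8$ unpaired rung–slot pairs. Different packets of $f$ account for different pairs.

There are $3Mr/2$ rungs. Summing over ladders and windows and using Lemma 4 gives

$$
3M^2\cdot\frac r8\cdot\frac{5r}8\le\frac{3Mr}2\cdot2\sigma .
$$

Thus $\sigma\ge5Mr/64$. ∎

*Remark:* Theorems 3 and 4 determine the largest gap between the optimum and the load over bipartite instances with load at most $C$ and routes of at most $D$ hops. For $C\ge2$ and $D\ge5$, it is $\Theta(\sqrt{CD}+D)$. The extremal networks grow with $C$, as Proposition 3 shows they must.

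### 4.3 Hardness of a Smaller Error

**Theorem 5.** *There are constants $D_0$ and $c>0$ such that it is NP-hard to compute a number $T$ with*

$$
T^*\le T\le T^*+c\sqrt{T^*}.
$$

*This holds even for bipartite instances in which routes have at most $D_0$ hops, packets are listed individually, and $T^*\ge n$.*

The proof is in Section 6.5. It encodes a minimum vertex cover as the least number of packets that must remain in transit.

*Remark:* The condition $T^*\ge n$ makes the statement asymptotic. Unless P = NP, no polynomial-time algorithm guarantees $T^*+o(\sqrt{T^*})+O(1)$. The error in (3) thus has the best possible order for every fixed $D\ge D_0$.

## 5 Conclusion

Under one-hop interference, optimal throughput and nearly optimal evacuation time can be achieved together for multi-hop traffic on fixed routes. Node and odd-set workloads determine the evacuation time to first order whenever $D=o(C)$. The additive error, which is one slot for single-hop traffic, grows to a square-root term in the worst case.

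We have not removed the factor $\kappa$ for general graphs, and our lower bound does not cover $D\in\{2,3,4\}$. MSB is centralized, has large constants, and needs far more computation than NSB. Finding a simple scheduler with similar guarantees remains open.

## 6 Proofs

### 6.1 Proof of Proposition 1

Shift each segment by $0$ or $W$, independently and with equal probabilities. The resulting placement $y'$ satisfies $\mathbb E\,x_t(y',\beta_W)=x_t(y,\beta_{2W})$. Put $u=W^{-2/5}$. For each frame $t$ and each node or link, the *bad event* is that its workload in $x_t(y',\beta_W)$ exceeds the mean by more than $u$.

Such an event concerns only the hops at that node or link with $y_h\in(t-2W,t]$. There are at most $2WB$ of them. Each segment contains at most two, and each contributes $0$ or $1/W$. The squared ranges of the segments' contributions therefore sum to at most $4B/W$. We may assume $W_0\ge1$, so $B\le W^{1/8}$. By Hoeffding's inequality, each bad event has probability at most

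$$
\exp\big(-u^2W/(2B)\big)\le\exp(-W^{3/40}/2).
$$

An event depends on at most $2WB$ segments. A segment has at most $W^2$ hops, and each hop affects at most $6W$ events. Hence each event shares a variable with at most $12W^5$ others. For large $W_0$, the Lovász local lemma applies. The Moser–Tardos algorithm [21] avoids all bad events in expected polynomial time.

Now consider an odd set $U$ of size $k\ge3$. The link bounds show that its term in $\Gamma$ is at most $B+uk$. The node bounds show that it is at most $(B+u)k/(k-1)$. It therefore exceeds $B$ by at most

$$
u+\min\Big\{u(k-1),\frac{B+u}{k-1}\Big\}\le u+\sqrt{u(B+u)}=O(W^{-11/80}).
$$

This is at most $W^{-1/8}$ for large $W_0$. ∎

### 6.2 Proof of Proposition 2

In both parts we apply Lemma 3. The items are the segments, the options are the shifts $\xi\in\{0,\dots,R\}$, and option $\xi$ has probability $\varphi(\xi)$.

For (a), make every frame a checkpoint. An option puts unit weight on $l(h)$ at checkpoint $y_h+\xi$, for each hop $h$ of its segment. Then $\omega=\ell$, and Lemma 3 gives the claim.

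For (b), we use only every $s$th frame as a checkpoint. We first construct a kernel for which these checkpoints control all frames.

Let $(U_i,U_i')$, for $1\le i\le q$, be independent and uniform on $\{0,\dots,2s-1\}^2$. Put $Z=\sum_iU_i$ and $Z'=\sum_iU_i'$, and let $a$ be their common distribution. Since $Z$ is uniform modulo $s$,

$$
\sum_{k\in s\mathbb Z}a(k+b)=1/s\qquad\text{for every }b\in\mathbb Z. \tag{5}
$$

For each integer in $[s-1,3s-1]$, at least $s$ points of the square have that coordinate sum. Mark $s$ of them with consecutive first coordinates. This marks $(2s+1)s$ points, more than half of the square. The event $\mathcal E$ that some pair $(U_i,U_i')$ is marked thus has probability at least $1-2^{-q}$. Define $\varphi_{s,q}$ as the distribution of $Z+Z'$ given $\mathcal E$. It has width $4qs$ and can be computed by convolutions.

Condition on the index $i$ of the first marked pair, on all other pairs, and on $U_i+U_i'$. Then $Z+Z'$ is determined, while $Z$ is uniform modulo $s$. For all integers $b$ and $t$, it follows that

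$$
\begin{aligned}
\Pr(\mathcal E)\,\varphi_{s,q}(t-b)
&=s\Pr(\mathcal E,\ b+Z+Z'=t,\ b+Z\in s\mathbb Z)\\
&\le s\sum_{k\in s\mathbb Z}a(t-k)\,a(k-b).
\end{aligned}\tag{6}
$$

Now cut the routes into segments of $s$ hops. At checkpoint $k\in s\mathbb Z$, give option $\xi$ of a segment $S$ the vector $\sum_{h\in S}a(k-y_h-\xi)\mathbf 1_{l(h)}$. Only finitely many checkpoints receive weight, and (5) allows $\omega=1$.

The fractional load at $k$ is $\sum_ba(b)\,x_{k-b}(y,\varphi)$. By convexity, its $\Gamma$-value is at most $B$. Lemma 3 gives a shifted placement $y'$ with $\Gamma(x_k(y',a))\le B+36$ for all $k\in s\mathbb Z$. Summing (6) over the hops yields

$$
(1-2^{-q})\,x_t(y',\varphi_{s,q})\le\sum_{k\in s\mathbb Z}s\,a(t-k)\,x_k(y',a).
$$

By (5), the right side is a convex combination. Monotonicity and convexity of $\Gamma$ finish the proof. ∎

### 6.3 Proof of Proposition 3

We track a fluid schedule, in the spirit of [10]. Let flow $f$ have $N_f$ packets, and put $\mu=FD$. For each nonempty flow $f$ and each position $j$ on its route, create a separate parallel edge $(f,j)$ with demand $N_f$.

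By Edmonds' theorem, the demand vector equals $\sum_i\alpha_iY_i$ for matchings $Y_i$ and positive weights with $\sum_i\alpha_i=C$. A basic solution uses at most $\mu$ matchings and can be found in polynomial time [11].

Give $Y_i$ the stamps $1/\alpha_i,2/\alpha_i,\dots,\lfloor\alpha_i\rfloor/\alpha_i$. Activate one matching per slot, in order of stamps. When the current stamp is $u$, every edge $(f,j)$ has been activated between $uN_f-\mu$ and $uN_f$ times. By the end it has been activated at least $N_f-\mu$ times.

Call an activation *wasted* if no packet is waiting. The first edge of a route wastes none. At the last wasted activation of $(f,j+1)$, that edge has carried as many packets as $(f,j)$. Their activation counts differ by at most $\mu$. Hence $(f,j+1)$ wastes at most $\mu$ more activations than $(f,j)$.

Each flow therefore delivers all but at most $D\mu$ packets. At most $\mu^2$ packets remain in total. Sending them one hop at a time takes at most $D\mu^2$ further slots. ∎

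### 6.4 Proof of Lemma 4

Each hub and station is idle in exactly $\sigma$ slots. When a rung is unpaired, one of its ends is idle, which proves the first claim. By time $t$, the source hub has sent at most $t$ packets and the sink hub has received at least $t-\sigma$. This proves the second.

For a station $v$, let $n_v(t)$ count its receptions and transmissions of stream packets up to time $t$. The difference of these counters across a rung changes only in unpaired slots, and then by one. If $v$ lies on stream $f$, the increase of $n_v$ over a window $w$ is within $2p_f(w)$ of $2d_f(w)$.

Fix $w$ and omit it from the notation. Let $z$ count the unpaired rung–slot pairs in $w$ among the $3M/2$ rungs assigned to edges of $X_M$. Since $X_M$ is cubic and $\sum_fp_f\le2\sigma$,

$$
\sum_{fg\in E(X_M)}|d_f-d_g|\le3\sum_fp_f+z/2\le6\sigma+z/2.
$$

Let $d^\circ$ be a median of the numbers $d_f$. Apply expansion to their level sets above and below $d^\circ$. This gives $\sum_f|d_f-d^\circ|\le12(6\sigma+z/2)$.

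The sink hub is idle for at most $\sigma$ slots of the window, so $|\sum_fd_f-MN/P|\le\sigma$. Therefore

$$
\sum_f|d_f-N/P|\le2\sum_f|d_f-d^\circ|+\sigma\le145\sigma+12z.
$$

Add $\sum_fp_f\le2\sigma$ and sum over the windows. The values of $z$ sum to at most $3M\sigma$, so the total is at most $147\sigma P+36M\sigma$. ∎

### 6.5 Proof of Theorem 5

There is a constant $\delta>0$ for which the following problem is NP-hard [22]: given a cubic graph $H$ with $\nu$ vertices, estimate its vertex cover number $\tau$ within $\delta\nu$. Fix an integer $J>32/\delta$, and put $K_0=300J(J+7)$. We may assume that $\nu$ is large compared with $J$. Our gadget adapts Karp's reduction from vertex cover to feedback arc set [23].

**Construction.** Create a stream $[u]$ for each vertex of $H$, and a stream $[uv]$ for each ordered pair of adjacent vertices. Thus $M=4\nu$. Each stream begins with three stations. Its $i$th station is used for its edge of color $i$ in $X_M$.

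These stations are followed by $J$ *blocks*. Each block has the following structure.

- Stream $[u]$ has three *entry* stations followed by three *exit* stations, one of each kind for each neighbor of $u$.
- Stream $[uv]$ has two stations. A rung joins the first to the exit of $[u]$ for $v$. Another joins the second to the entry of $[v]$ for $u$.

Color the two ends of each rung with opposite colors, and color the hubs arbitrarily. Insert two or three relay nodes between consecutive stations, and between each hub and the nearest station of each stream. Choose their number so that the 2-coloring extends properly. The graph is bipartite, and routes have at most $D_0=24J+16$ hops.

Set $N=K_0^2M$, so that $C=K_0^2M^2\ge n$. The number of packets is polynomial in $\nu$. We claim that

$$
C+J\tau-M\le T^*\le C+J\tau+7M. \tag{7}
$$

This implies the theorem with $c=1/(2K_0)$. Indeed, $T^*\le4C$, so $c\sqrt{T^*}\le M$. The number $(T-C)/J$ then estimates $\tau$ within $8M/J<\delta\nu$.

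**Step 1: the upper bound in (7).** Let $S$ be a minimum vertex cover. We give each rung a *phase*, shared by its two stations. The rungs of $X_M$ have their colors $1,2,3$ as phases.

Every rung of block $j\in\{1,\dots,J\}$ has exactly one end on a stream $[u]$. Its phase is $12j-9$ plus the following offset, listed in the order of the stations on $[u]$.

| | Entries | Exits |
|---|---|---|
| $u\notin S$ | $4,5,6$ | $7,8,9$ |
| $u\in S$ | $10,11,12$ | $1,2,3$ |

Phases increase along $[u]$ if $u\notin S$. They also increase along each $[uv]$, because $u\in S$ or $v\in S$. Along $[u]$ with $u\in S$, they decrease once per block.

Next label the stream links with numbers in $\{1,\dots,M\}$. A station of phase $\theta$ has incoming label $4\theta$ and outgoing label $4\theta+1$. The relay-to-relay links between it and the next station get $4\theta+2$ and, if needed, $4\theta+3$. At each hub, give the $M$ links distinct labels. Label the remaining links near the hubs so that adjacent links differ. Each label class is then a matching.

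In slot $t\le C$, activate the stream links whose labels equal $t$ modulo $M$. Also activate each rung whose phase $\theta$ satisfies $t\not\equiv4\theta,4\theta+1\pmod M$. These links form a matching. Every rung is activated $(M-2)N$ times, so all single-hop packets are delivered.

Each stream emits one packet per period of $M$ slots. A packet waits for the next period exactly when the label decreases along its route, and successive packets never delay one another. There are at most three decreases near each hub. The only others are the $J$ decreases on each $[u]$ with $u\in S$.

At time $C$, at most $J\tau+6M$ packets therefore remain, with at most $J+6$ on any stream. Working in parallel, the streams move them to their last relays in at most $(J+6)D_0\le M$ slots. The sink hub then receives one per slot. This proves the upper bound.

**Step 2: the lower bound in (7).** Take an optimal schedule, of length $C+\sigma$. By Step 1, $\sigma\le(J+7)M$. Use $P=K_0M$ windows, so that $N/P=K_0$.

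Each edge $uv$ of $H$ and each block define a *loop* of four subpaths:

1. the part of $[u]$ from its entry for $v$ to its exit for $v$;
2. the part of $[uv]$ from its first station to its second;
3. the part of $[v]$ from its entry for $u$ to its exit for $u$;
4. the part of $[vu]$ from its first station to its second.

A rung joins the last node of each subpath to the first node of the next, cyclically. With the counters of Section 6.4, let $\Phi(t)$ be the sum of $n_{\mathrm{first}}(t)-n_{\mathrm{last}}(t)$ over the four subpaths.

A stream packet located on one of these subpaths contributes one or two to $\Phi$. Every other packet contributes zero. Regrouping the terms by rungs also shows that $\Phi$ changes only when one of the four rungs is unpaired.

Call a loop *disturbed* in a window if one of its rungs is unpaired during that window. There are $3MJ/8$ loops. By Lemma 4, the number of disturbed loop–window pairs is at most $3MJ\sigma=3J\sigma P/K_0$.

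Call stream $f$ *stalled* in $w=(t,t']$ if $d_f(w)\le Q_f(t)$. Such a pair contributes at least $K_0$ to (4), so there are at most $294\sigma P/K_0$ stalled pairs. By averaging, some window $w=(t,t']$ satisfies

$$
J\cdot\#\{\text{stalled streams}\}+\#\{\text{disturbed loops}\}\le297J\sigma/K_0\le M. \tag{8}
$$

For each block $j$, form a vertex set $S_j$ as follows. Include $u$ if, at time $t$, a stream packet lies in block $j$ of $[u]$ or of some $[uv]$. Include $u$ if $[u]$ is stalled in $w$. Finally, for each loop of block $j$ disturbed in $w$, include one end of its edge.

Each $S_j$ is a vertex cover. To see this, suppose that $uv$ is uncovered. Its loop has $\Phi(t)=0$ and is undisturbed, so $\Phi$ stays zero throughout $w$. But $[u]$ is not stalled, so one of its packets travels the entire route within $w$. That packet makes $\Phi$ positive, a contradiction.

A packet lies in at most one block. Thus (8) and Lemma 4 give

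$$
J\tau\le\sum_j|S_j|\le\sum_fQ_f(t)+M\le\sigma+M.
$$

This proves (7) and the theorem. ∎
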